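# Downsampling Is Upweighting with a Different Loss: Finite-Sample Guarantees for Last Layer Retraining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Downsampling and upweighting have the same population objective, but on finite data they give different last layers and different worst-group errors. We identify the difference for smooth convex losses with a ridge penalty and arbitrary sub-Gaussian subpopulations, in dimension up to any fixed multiple of the downsampled size. Up to a vanishing error, the average of the downsampled models equals a single upweighted model trained with an explicit transform of the loss. One downsampled model adds Gaussian noise to the scores of that model. In a non-Gaussian model of spurious correlation, we then find the leading finite-sample term in the worst-group error of each method. This gives a criterion for when discarding data beats upweighting.

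## I. Introduction

Last layer retraining (LLR) fits a new linear classifier to the frozen representations of a pretrained network. To control the worst-group error (WGE), the groups are usually balanced by *downsampling* (DS) or by *upweighting* (UW). Deep feature reweighting [2] also averages the models fitted to several balanced subsets. We call the average over all such subsets *averaged downsampling* (ADS).

Welfert, Stromberg and Sankar [1] showed that DS and UW have the same population objective for every distribution and loss. They asked for a description of the finite-sample differences over a wide class of distributions. These differences matter because the dimension of a last layer is often comparable to the size of the smallest group, and DS can then outperform UW [3], [4].

Existing answers cover special cases. Chaudhuri et al. [4] use extreme value theory for maximum-margin classifiers on separable data. Stromberg et al. [5] derive exact asymptotics for two isotropic Gaussian classes, and Takahashi [6] studies ADS for Gaussian mixtures with the nonrigorous replica method. In the literature on bagging, Patil and Du [7], [8] prove that subsampling least squares is equivalent to increasing the ridge penalty. For other losses, the limiting risk of the ensemble is known under Gaussian designs [9], [10].

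This paper contributes:

- A finite-sample equivalence between ADS and UW with a transformed loss (Theorem 1). For the squared loss, the transform is a leverage correction of the weights (Corollary 1).
- The two population objectives that DS and UW target at finite sample size, and the resulting score distributions (Theorem 2).
- The leading finite-sample term of the WGE of DS, UW and ADS, and a criterion for DS to beat UW (Theorem 3).

Theorem 1 goes beyond [5]–[10] by combining three features: (i) it identifies the ensemble's coefficient vector as the solution of one convex program; (ii) it covers nonquadratic losses; and (iii) it requires only sub-Gaussian one-dimensional marginals. It assumes no independence among coordinates and no concentration of quadratic forms.

The proofs build on the leave-one-out method of El Karoui [11]. Treating resampled leave-one-out scores as Gaussian is a heuristic of Malzahn and Opper [12], which we prove in our setting. Inverting a Moreau envelope to construct a loss appears in Bean et al. [13]. The bias in Theorem 3 is a high-dimensional relative of the classical leverage bias of generalized linear models [14].

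## II. Problem Setup

There are $k$ groups, each contained in one of two classes. For a representation $X$ with label $Y\in\{0,1\}$, put $z=(2Y-1)(X,1)\in\mathbb R^p$. A last layer $\theta$ is correct when its *score* $\theta\cdot z$ is positive. If $P_g$ is the law of $z$ in group $g$, then
$$\mathrm{WGE}(\theta)=\max_g P_g(\theta\cdot z\le0).$$

The data $z_1,\dots,z_n$, $n\ge3$, are independent, and $n_g$ of them come from $P_g$. Example $i$ belongs to group $g(i)$. Fix $1\le m\le\min_g n_g$ and set
$$N=km,\qquad q_g=m/n_g .$$
For weights $\omega\in\mathbb R_+^n$, let $\theta_\omega$ minimize
$$R_\omega(\theta)=\sum_i\omega_i\,\ell(\theta\cdot z_i)+\frac\lambda2\|\theta\|^2. \tag{1}$$
Put $H_\omega=\nabla^2R_\omega(\theta_\omega)$ and $Q_\omega=\mathbb E H_\omega^{-1}$. We compare three methods.

- **UW** uses $\omega_i=1/(kn_{g(i)})=q_{g(i)}/N$.
- **DS** draws a uniformly random set $S$ with $m$ examples from each group and uses $\omega_i=\mathbf 1\{i\in S\}/N$. Its output is $\theta_{\rm DS}=\theta_S$, with Hessian $H_S$.
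- **ADS** returns $\theta_{\rm ADS}=\mathbb E_S\theta_S$, the average over $S$ with the data held fixed.

For $h,v>0$, define the Moreau envelope, its inverse, and Gaussian smoothing:
$$\mathcal M_h\varphi(u)=\inf_{u'}\Big\{\varphi(u')+\frac{(u-u')^2}{2h}\Big\},\qquad \mathcal M_{-h}\varphi(u)=\sup_{u'}\Big\{\varphi(u')-\frac{(u-u')^2}{2h}\Big\},$$
$$\mathcal G_v\varphi(u)=\mathbb E\,\varphi(u+\sqrt v\,\xi),\qquad \xi\sim\mathcal N(0,1).$$
Each is the identity when its parameter is zero. A *test function* is a $C^3$ function whose first three derivatives are bounded by one.

## III. Main Results

We give proof sketches here and complete proofs in the Appendix. The next two assumptions hold throughout, with a constant $K\ge1$.

**Assumption 1.** For every group and unit vector $a$, the variable $a\cdot z$ has sub-Gaussian norm at most $K$. Also, $p\le KN$.

**Assumption 2.** The loss $\ell$ is nonnegative, convex and $C^4$. The numbers $\ell(0)$, $|\ell'(0)|$, $1/\lambda$ and $\sup|\ell^{(j)}|$, $j=2,3,4$, are at most $K$.

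The logistic and squared losses qualify. The groups may be discrete or multimodal, with unrelated means and covariances. We write
$$\varepsilon_N=C(\log n)^c/\sqrt N,$$
where $C$ depends only on $K$ and $c$ is absolute. Both may change between statements.

Define the deterministic matrices
$$Q=\mathbb EH_S^{-1},\qquad \Gamma=\mathbb E(\theta_S-\theta_{\rm ADS})(\theta_S-\theta_{\rm ADS})^T .$$
They assign to each point a leverage $h(z)=z^TQz/N$ and a resampling variance $v(z)=z^T\Gamma z$. The transformed loss of a point $z$ in group $g$ is
$$L_{g,z}=\mathcal M_{-q_gh(z)}\;\mathcal G_{v(z)}\;\mathcal M_{h(z)}\,\ell . \tag{2}$$
Let $\tilde\theta$ be the UW model for this loss:
$$\tilde\theta=\arg\min_\theta\ \sum_{i=1}^n\frac{L_{g(i),z_i}(\theta\cdot z_i)}{k\,n_{g(i)}}+\frac\lambda2\|\theta\|^2. \tag{3}$$

**Theorem 1.** *Each $L_{g,z}$ is convex, with $L_{g,z}''\le K$, and*
$$\mathbb E\|\theta_{\rm ADS}-\tilde\theta\|^2\le\varepsilon_N. \tag{4}$$
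*Moreover, for a new point $z$ from any group and any test function $\varphi$,*
$$\mathbb E\Big|\mathbb E_S\,\varphi(\theta_S\cdot z)-\mathbb E_\xi\,\varphi\big(\tilde\theta\cdot z+\sqrt{v(z)}\,\xi\big)\Big|^2\le\varepsilon_N. \tag{5}$$

*Proof sketch.* A selected example moves its own score by $h(z_i)$ times its dual coefficient, which produces $\mathcal M_h$. A martingale argument shows that its leave-one-out score is nearly Gaussian over $S$, which produces $\mathcal G_v$. The example is selected with probability $q_g$, so it moves its ADS score only $q_g$ times as far. This produces $\mathcal M_{-q_gh}$. The averaged optimality conditions of DS then match those of (3). See Appendix C.

**Remark 1.** To first order in $h$ and $v$,
$$L_{g,z}\approx\ell-\tfrac12(1-q_g)h\,(\ell')^2+\tfrac12v\,\ell''.$$
Thus ADS discounts badly fitted, high-leverage majority examples and penalizes curvature. When $h=v=0$, we recover the equivalence in [1]. When $k=1$ and $m<n$, Theorem 1 describes ordinary bagging without replacement.

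**Remark 2.** For Gaussian groups, $h(z)$ and $v(z)$ may be replaced by their group means, so there is one transformed loss per group. For any fixed nonnegative convex Lipschitz loss, including the hinge loss, there are deterministic $Q,\Gamma$ for which the left side of (4) tends to zero as $N\to\infty$ with $n\le N^K$. Appendix C proves both statements.

For the squared loss, the transform changes only the weights.

**Corollary 1.** *Let $\ell(u)=(1-u)^2/2$. Fix one balanced set $S$ and put $\hat h_i=z_i^TH_{S\setminus\{i\}}^{-1}z_i/N$. The weights*
$$\hat\omega_i=\frac1{k\,n_{g(i)}}\cdot\frac1{1+(1-q_{g(i)})\hat h_i} \tag{6}$$
*satisfy $\mathbb E\|\theta_{\rm ADS}-\theta_{\hat\omega}\|\le\varepsilon_N$. For Gaussian groups, the same bound holds for the group weights*
$$\frac1N\cdot\frac{m-d_g}{n_g-d_g},\qquad d_g=\frac{m\,h_g}{1+h_g},\qquad h_g=\mathbb E_{P_g}h(z). \tag{7}$$

Here $d_g$ represents the degrees of freedom that a DS fit spends on group $g$. Substituting the unregularized two-class value $d_g=p/2$ in (7) gives the weight ratio found in [5] by equalizing the class errors.

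The next corollary compares $\tilde\theta$ with a single DS fit.

**Corollary 2.** *Let $P_g$ have mean $\mu_g$ and covariance $\Sigma_g$. Up to errors of $L^1$ norm at most $\sqrt{\varepsilon_N}$,*
$$\mu_g\cdot\theta_{\rm DS}=\mu_g\cdot\tilde\theta,\qquad \theta_{\rm DS}^T\Sigma_g\theta_{\rm DS}=\tilde\theta^T\Sigma_g\tilde\theta+\operatorname{tr}(\Sigma_g\Gamma).$$

The error on a Gaussian group is $\Phi(-\mu_g\cdot\theta/\sqrt{\theta^T\Sigma_g\theta})$. Hence (3) is asymptotically at least as accurate as DS on every Gaussian group where its score has positive mean and nonvanishing variance.

We next compare DS with uncorrected UW.

**Theorem 2.** *Let $\omega$ be the DS weights, with $\tau_g=1$, or the UW weights, with $\tau_g=q_g$. Put $\sigma^2(z)=z^T\operatorname{Cov}(\theta_\omega)z$, and let $\theta^\circ$ minimize*
$$\frac1k\sum_g\mathbb E_{P_g}\Big[\big(\mathcal G_{\sigma^2(z)}\mathcal M_{\tau_gz^TQ_\omega z/N}\,\ell\big)(\theta\cdot z)\Big]+\frac\lambda2\|\theta\|^2. \tag{8}$$
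*Then $\|\mathbb E\theta_\omega-\theta^\circ\|\le\varepsilon_N$. For every group and test function,*
$$\mathbb E\Big|\mathbb E_{z\sim P_g}\varphi(\theta_\omega\cdot z)-\mathbb E_{z\sim P_g,\,\xi}\,\varphi\big(\theta^\circ\cdot z+\sigma(z)\xi\big)\Big|\le\varepsilon_N .$$

*Proof sketch.* Take expectations in the optimality condition of (1), then apply the leave-one-out and Gaussian approximations. See Appendix D.

The envelope in (8) lowers the loss of an example that the fit can partly memorize. DS applies the same rule to every group. Under UW the envelope parameter carries the factor $q_g$, so the discount falls mainly on the small groups. To measure the effect on WGE, we use a non-Gaussian version of the model in [1].

**Assumption 3.** There are four groups $(y,e)\in\{\pm1\}^2$, where $y$ is the class. Groups with $e=1$ have $m$ examples, and groups with $e=-1$ have $m/q$ examples. In group $(y,e)$,
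$$z=(U,\ e\mu+yW)\in\mathbb R\times\mathbb R^{p-1}.$$
Here $U$ and $W$ are independent, with laws that do not depend on the group. They satisfy $\mathbb EWW^T=I$, $\mu\cdot\mathbb EW=0$ and $\mathbb EU>0$. The distribution function $F$ of $U$ has three bounded derivatives, and $\ell'(0)<0$.

Thus $U$ is a core feature and $\mu$ is a spurious shift, of length $\rho=\|\mu\|$. A constant coordinate of $W$ supplies the intercept. The balanced population solution is $\theta^*=(t,0)$, where $t>0$ minimizes $\mathbb E\ell(tU)+\lambda t^2/2$. Its error is $F(0)$ in every group. Put $f=F'$ and
$$\kappa_1=\mathbb E\,\ell''(tU),\qquad \kappa_2=\mathbb E\,\ell'(tU)^2,\qquad \kappa_3=-\mathbb E\,\ell'(tU)\ell''(tU),$$
$$\mathcal V=\frac{f'(0)\,\kappa_2}{2t^2(\kappa_1+\lambda)^2},\qquad \mathcal B=\frac{f(0)\,|\kappa_3|\,\rho^2}{t(\kappa_1+\lambda)(\kappa_1+\lambda+\kappa_1\rho^2)}.$$

**Theorem 3.** *Suppose also that Assumption 3 holds and $\delta=p/N\le1$. Then*
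$$\begin{aligned}
\mathrm{WGE}(\theta_{\rm DS})&=F(0)+\delta\,\mathcal V,\\
\mathrm{WGE}(\theta_{\rm UW})&=F(0)+\delta\Big(\frac{1+q}2\,\mathcal V+\frac{1-q}2\,\mathcal B\Big),\\
\mathrm{WGE}(\theta_{\rm ADS})&=F(0)+\delta\,\frac{1+q}2\,\mathcal V,
\end{aligned}$$
*up to errors of $L^1$ norm at most $C'(\delta^{3/2}+\varepsilon_N)$. The constant $C'$ depends only on $K$, $t$ and the bounds on the derivatives of $F$.*

*Proof sketch.* Expand each group error to second order around $\theta^*$. The variance of the fit gives $\mathcal V$. The unequal envelopes in (8) shift the mean of UW along $\mu$, which gives $\mathcal B$. See Appendix E.

The errors are $o(\delta)$ when $\sqrt N(\log n)^c\ll p\ll N$. In this range, for every fixed $q<1$, **DS beats UW at leading order exactly when $\mathcal B>\mathcal V$**. The criterion does not involve the imbalance ratio. ADS has the variance of UW without its group bias.

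## IV. Examples

We evaluate $\mathcal B/\mathcal V$ as $\lambda\downarrow0$. A strict comparison with one in this limit persists for every sufficiently small fixed $\lambda$, to which Theorem 3 applies.

### A. Logistic Loss

Let $\ell(u)=\log(1+e^{-u})$. The logistic model is correct for the balanced population when $f(u)=e^{t_0u}f(-u)$ for some $t_0>0$.

**Corollary 3.** *Suppose this identity holds and $f(0)>0$. As $\lambda\downarrow0$,*
$$\frac{\mathcal B}{\mathcal V}\to\gamma\,\frac{\rho^2}{1+\rho^2},$$
*where $\gamma<2$ depends only on $f$. If $f$ is log-concave, then $\gamma>1$.*

*Proof.* Let $w(u)=f(u)e^{-t_0u/2}$, which is even. The measure
$$\nu(du)=-\ell'(t_0u)f(u)\,du=\tfrac12w(u)\operatorname{sech}(t_0u/2)\,du$$
is therefore symmetric. It follows that $\mathbb E[U\ell'(t_0U)]=0$, so $t\to t_0$. Symmetry also gives $f'(0)=t_0f(0)/2$ and, at $t=t_0$,
$$\kappa_1=\kappa_2=\tfrac12\nu(\mathbb R),\qquad \kappa_3=\tfrac14\int\operatorname{sech}^2(t_0u/2)\,d\nu .$$
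The limit follows with
$$\gamma=\frac{4\kappa_3}{\kappa_1}=\frac{2\int w(u)\operatorname{sech}^3(t_0u/2)\,du}{\int w(u)\operatorname{sech}(t_0u/2)\,du}<2 .$$
If $f$ is log-concave, then $w$ is nonconstant and nonincreasing in $|u|$. Chebyshev's association inequality gives $\gamma>2\int\operatorname{sech}^3/\int\operatorname{sech}=1$. ∎

So UW wins for every such core feature when $\rho\le1$. For every log-concave one, DS wins once $\rho^2>1/(\gamma-1)$. This advantage arises with $p\ll N$ and overlapping classes, outside the separable setting of [4].

### B. Orthogonal Latent Gaussians

After centering and whitening, the model of [1, Assumptions 1–4] satisfies Assumption 3. It has $U\sim\mathcal N(s,1)$, $s=\|\Delta_D\|/2$ and $\rho=\|\Delta_C\|/2$, in the Mahalanobis norm used there. For the squared loss and $\lambda\downarrow0$,
$$t=\frac s{1+s^2},\qquad \kappa_1=1,\qquad \kappa_2=\kappa_3=\frac1{1+s^2},\qquad f'(0)=sf(0).$$
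Hence $\mathcal B/\mathcal V\to2\rho^2/\big((1+s^2)(1+\rho^2)\big)$. The condition for DS to beat UW becomes
$$\frac{\|\Delta_D\|^2}{4}<\frac{\|\Delta_C\|^2-4}{\|\Delta_C\|^2+4}.$$
When $s>1$ and $\rho$ is large, the same data therefore favor UW under the squared loss and DS under the logistic loss.

## V. Conclusion

The population equivalence of DS and UW has a finite-sample counterpart. ADS is asymptotically UW with the loss (2), and DS adds noise to its scores. In the orthogonal model, uncorrected UW has less variance than DS but a bias between groups, and Theorem 3 decides which effect is larger.

Our proofs need a ridge penalty and do not cover the $\ell_1$ penalty of [2]. The criterion in Theorem 3 is first order in $p/N$, and we do not claim that the rate in (4) is optimal. Extending (2) to sparse penalties and to mixup remains open.

## Appendix

### A. Leave-One-Out Estimates

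Call a deterministic $\omega$ *admissible* if $0\le\omega_i\le1/N$ and $\sum_i\omega_i\le1$. Since $R_\omega(\theta_\omega)\le R_\omega(0)$, we then have $\|\theta_\omega\|\le C$. A *mixture* is a convex combination, with deterministic coefficients, of minimizers $\theta_\omega$ with admissible weights.

Write $A\prec b$, or $A=O_\prec(b)$, if
$$\|A\|_{L^r}\le Cr^cb\quad\text{for all }r\ge2\log n .$$
Vectors are measured in Euclidean norm and matrices in operator norm. All bounds are uniform in indices and weights. The relation is preserved by sums, products, averages, conditional expectations, and maxima of at most $n$ terms. We use three further facts.

1. By Assumption 1, $\|z\|\prec\sqrt N$, and $b\cdot z\prec\beta$ whenever $b\prec\beta$ is independent of $z$. Also, $\|\mathbb E[\eta z]\|\le C\|\eta\|_{L^2}$ for any scalar $\eta$.
2. Put $\hat\Sigma=\sum_i\omega_iz_iz_i^T$. Bernstein's inequality on a net of the sphere [15, Chs. 2 and 4] gives $\|\hat\Sigma\|_{L^r}\le Cr$ for $r\ge1$. By Cauchy–Schwarz,
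$$\Big\|\sum_i\omega_i\eta_iz_i\Big\|^2\le\|\hat\Sigma\|\sum_i\omega_i\eta_i^2 . \tag{9}$$
3. If $A,B\prec1$ and $\mathbb E|B|\le\varepsilon_N$, then $\mathbb E|AB|\le\varepsilon_N$. Indeed, Hölder's inequality gives $\mathbb E|AB|\le\|A(1+|B|)\|_{L^r}(\mathbb E|B|)^{1-1/r}$. Take $r=2\log n$ and use $N\le n$.

Let $\psi_h=-(\mathcal M_h\ell)'$. Then $\psi_h(u)$ is the unique solution $\alpha$ of $\alpha=-\ell'(u+h\alpha)$. Monotonicity of $\ell'$ and implicit differentiation give
$$|\psi_h|\le|\ell'|,\quad 0\le-\psi_h'\le\frac K{1+Kh},\quad|\psi_h''|\le K,\quad|\psi_h'''|\le K+3K^2h,\quad|\partial_h\psi_h|\le K|\ell'|. \tag{10}$$

Fix an admissible $\omega$ and an index $j$. Write $x=z_j$, $\theta_+=\theta_\omega$, $H_+=H_\omega$ and $\alpha=-\ell'(\theta_+\cdot x)$. Let $R,\theta,H$ be the objective, minimizer and Hessian after $\omega_j$ is set to zero.

**Lemma 1.** *Let $a$ be a deterministic unit vector. Let $b$ be a unit vector such that $(b,(z_l)_{l\ne j})$ is independent of $x$. Then $\alpha\prec1$ and*
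$$\theta_+-\theta=\omega_j\alpha H^{-1}x+O_\prec(\omega_j). \tag{11}$$
*Each of $d=\theta_+-\theta$ and $d=(H_+^{-1}-H^{-1})a$ satisfies*
$$\|d\|\prec\omega_j\sqrt N,\qquad b\cdot d\prec\omega_j . \tag{12}$$

*Proof.* We have $\nabla R(\theta_+)=\omega_j\alpha x$ and $\nabla R(\theta)=0$. Monotonicity of $\nabla R$ gives $\alpha\,x\cdot(\theta_+-\theta)\ge0$. Since $\ell'$ is nondecreasing, $|\alpha|\le|\ell'(\theta\cdot x)|\prec1$.

Put $d_0=\omega_j\alpha H^{-1}x$. Fact 1 gives $\max_{l\ne j}|z_l\cdot d_0|\prec\omega_j\sqrt N$. By Taylor's theorem and (9),
$$\|\nabla R(\theta+d_0)-\omega_j\alpha x\|\le K\|\hat\Sigma\|^{1/2}\max_{l\ne j}(z_l\cdot d_0)^2\prec\omega_j^2N\le\omega_j .$$
Strong convexity proves (11). This gives (12) for $\theta_+-\theta$, and also
$$\max_{l\ne j}|z_l\cdot(\theta_+-\theta)|\prec\omega_j\sqrt N .$$

For the Hessian, put
$$\Xi=\sum_{l\ne j}\omega_l\big[\ell''(\theta_+\cdot z_l)-\ell''(\theta\cdot z_l)\big]z_lz_l^T,\qquad J=(H+\Xi)^{-1}.$$
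Then $\Xi\prec\omega_j\sqrt N$ and $\|J\|\le1/\lambda$. Therefore
$$J-H^{-1}=-H^{-1}\Xi H^{-1}+O_\prec(\omega_j).$$
Since $\|x\|\,\|\Xi\|\prec1$, both $x^TJa$ and $x^TJb$ are $O_\prec(1)$. The Sherman–Morrison formula gives
$$H_+^{-1}=J-\omega_j\beta\,Jxx^TJ,\qquad H_+^{-1}x=\beta'Jx,$$
with $\beta\in[0,K]$ and $\beta'\in[0,1]$. The norm bound in (12) follows, and so does $x^TH_+^{-1}a\prec1$. Applying the last bound to each index of the reduced problem gives $\max_{l\ne j}|z_l^TH^{-1}a|\prec1$.

It remains to bound $b^TH^{-1}\Xi H^{-1}a$. By Taylor's theorem, it equals $\zeta\cdot(\theta_+-\theta)+O_\prec(\omega_j^2N)$, where
$$\zeta=\sum_{l\ne j}\omega_l\,\ell'''(\theta\cdot z_l)\,(z_l^TH^{-1}a)(z_l^TH^{-1}b)\,z_l .$$
By (9) and the preceding maximum bound, $\zeta\prec1$. Since $\zeta$ does not involve $x$, we get $\zeta\cdot(\theta_+-\theta)\prec\omega_j$. ∎

**Lemma 2.** *Let $\mathbf w$ be a list of at most four vectors. Each is a mixture or has the form $H_\omega^{-1}a$, with $\omega$ admissible and $a$ a deterministic unit vector. Their data may be any fixed $n$-tuples of distinct members of one pool of independent vectors satisfying Assumption 1. If $\Psi$ is deterministic and $\|\nabla\Psi(\mathbf w)\|+\|\nabla^2\Psi(\mathbf w)\|\le C(1+\|\mathbf w\|)^4$ everywhere, then*
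$$\Psi(\mathbf w)-\mathbb E\Psi(\mathbf w)\prec N^{-1/2}.$$

*Proof.* Let $\beta_l$ be the average weight of pool member $l$, summed over the list. Then $\beta_l\le4/N$ and $\sum_l\beta_l\le4$. Let $\mathbf w^{(l)}$ be the list after that member is deleted. Apply (12) with $b$ in the direction of each block of $\nabla\Psi(\mathbf w^{(l)})$. Taylor's theorem gives
$$\Psi(\mathbf w)-\Psi(\mathbf w^{(l)})\prec\beta_l+\beta_l^2N\le5\beta_l .$$
So the differences $D_l$ of the Doob martingale satisfy $D_l\prec\beta_l$. Burkholder's inequality, $\|\sum D_l\|_{L^r}\le r(\sum\|D_l\|_{L^r}^2)^{1/2}$ for $r\ge2$, finishes the proof. ∎

Lemmas 1 and 2 give $a^TH^{-1}a-a^TQ_\omega a\prec N^{-1/2}$. Conditioning on $x$, we obtain
$$x^TH^{-1}x-x^TQ_\omega x\prec\sqrt N. \tag{13}$$
Put $h_j(x)=\omega_jx^TQ_\omega x$. Equations (11) and (13) imply, in turn,
$$\begin{aligned}
\theta_+\cdot x&=\theta\cdot x+h_j(x)\alpha+O_\prec(N^{-1/2}),\\
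\alpha&=\psi_{h_j(x)}(\theta\cdot x)+O_\prec(N^{-1/2}),\\
\theta_+-\theta&=\omega_j\,\psi_{h_j(x)}(\theta\cdot x)H^{-1}x+O_\prec(\omega_j).
\end{aligned}\tag{14}$$
The second line uses the equation defining $\psi_h$ and its Lipschitz bound.

### B. Gaussian Approximation of the Scores

In this subsection $z$ is drawn from any group, independently of the data.

**Lemma 3.** *Let $T\in\mathbb R^3$ hold the scores of $z$ under three mixtures. Given $z$, let $T^G$ be Gaussian with the same conditional mean and covariance as $T$. Let $\chi$ be a $C^3$ function, possibly depending on $z$. Suppose its second and third derivatives at $\mathbb E[T|z]+u$ are bounded by $A(z)(1+\|u\|)$, with $A(z)\prec1$. Then*
$$\mathbb E[\chi(T)|z]-\mathbb E[\chi(T^G)|z]\prec N^{-1/2}.$$

*Proof.* Let $\mathbb E_j$ condition on $z,z_1,\dots,z_j$, and put $D_j=\mathbb E_jT-\mathbb E_{j-1}T$. Define $\beta_j$ as in Lemma 2. By (12) and Fact 1, $D_j\prec\beta_j\sqrt N$. We claim that
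$$\mathbb E_{j-1}[D_jD_j^T]-\mathbb E_0[D_jD_j^T]\prec\beta_j^2\sqrt N . \tag{15}$$

By bilinearity, it suffices to treat the scalar differences $D_j,D_j'$ of two minimizers with weights $\omega,\omega'$, and to obtain the bound $\omega_j\omega_j'\sqrt N$. Let $a=z/\|z\|$; the case $z=0$ is trivial. By (14) and the independence of $z$,
$$\theta_\omega\cdot z=\theta\cdot z+\omega_j\|z\|\,\psi_{h_j(z_j)}(\theta\cdot z_j)\,(z_j\cdot H^{-1}a)+O_\prec(\omega_j).$$
The first term on the right does not involve $z_j$, so it does not contribute to $D_j$. Hence
$$\mathbb E_{j-1}[D_jD_j']=\omega_j\omega_j'\|z\|^2\,\mathbb E_{j-1}\Psi(\theta,H^{-1}a,\theta',H'^{-1}a)+O_\prec(\omega_j\omega_j'\sqrt N).$$
Here $\theta',H'$ are computed with $\omega'$, without example $j$, and with independent copies of $z_{j+1},\dots,z_n$. The function $\Psi$ is
$$\Psi(\theta,w,\theta',w')=\operatorname{Cov}_{x\sim P_{g(j)}}\Big(\psi_{h_j(x)}(\theta\cdot x)\,(w\cdot x),\ \psi_{h'_j(x)}(\theta'\cdot x)\,(w'\cdot x)\Big).$$
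It is deterministic. By (10), its first two directional derivatives are bounded by moments of at most four linear forms in $x$. Assumption 1 therefore gives the hypothesis of Lemma 2. Applying that lemma conditionally on $z$ proves (15).

Given $z$, take independent centered Gaussian vectors $G_j$ with covariances $\mathbb E_0[D_jD_j^T]$, independent of the data. Put
$$Y_j=\mathbb E_0T+\sum_{l<j}D_l+\sum_{l>j}G_l .$$
Burkholder's inequality gives $Y_j-\mathbb E_0T\prec1$. The difference to be bounded is
$$\sum_j\mathbb E_0\big[\chi(Y_j+D_j)-\chi(Y_j+G_j)\big].$$
Expand around $Y_j$. The linear terms vanish. The quadratic terms differ by $O_\prec(\beta_j^2\sqrt N)$, by (15). The remainders are $O_\prec(\beta_j^3N^{3/2})$. Both bounds sum to $O_\prec(N^{-1/2})$. ∎

The next lemma passes from randomness in the data to randomness in $S$ alone.

**Lemma 4.** *Put $T_S=\theta_S\cdot z$ and $\bar T=\mathbb E_ST_S$. Let $\varphi$, possibly depending on $z$, have its first three derivatives bounded by $A(z)\prec1$. Then*
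$$\mathbb E\big|\mathbb E_S\varphi(T_S)-\mathcal G_{v(z)}\varphi(\bar T)\big|^2\le\varepsilon_N .$$

*Proof.* Let $S,S'$ be independent balanced sets. The square equals $\mathbb E_{S,S'}\chi(T_S,T_{S'},\bar T)$, where
$$\chi(u_1,u_2,u_3)=\big(\varphi(u_1)-\mathcal G_{v(z)}\varphi(u_3)\big)\big(\varphi(u_2)-\mathcal G_{v(z)}\varphi(u_3)\big).$$

Condition on $z$. By exchangeability within groups, the law of $(T_S,\bar T)$ is the same for every fixed $S$. Averaging over $S$ shows that $T_S-\bar T$ is centered, is uncorrelated with $\bar T$, and has variance $v(z)\prec1$. In particular the three scores have equal means, so $\chi$ satisfies the growth condition of Lemma 3.

For fixed $S,S'$, replace the scores by their Gaussian counterparts, at a cost $O_\prec(N^{-1/2})$. The two differences from $\bar T$ are then independent of $\bar T$. Their covariance is
$$\varrho(S,S')=\operatorname{Cov}(T_S,T_{S'}|z)-\operatorname{Var}(\bar T|z).$$
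Gaussian interpolation bounds the absolute value of the Gaussian expectation of $\chi$ by $A(z)^2|\varrho(S,S')|$.

It remains to bound $\varrho$. Fix $S$. Then $\mathbb E_{S'}\varrho=0$, and $\varrho$ depends on $S'$ only through its overlap counts with $S$ in the $k$ groups. These counts are independent and hypergeometric, with variances at most $m$.

To raise one count, obtain $S''$ from $S'$ by replacing $l\in S'\setminus S$ with $j\in S\setminus S'$ in the same group. Exchanging $z_j$ and $z_l$ fixes $T_{S\setminus\{j\}}$ and reverses the sign of $T_{S''}-T_{S'}$. Therefore
$$\varrho(S,S'')-\varrho(S,S')=\mathbb E\big[(T_S-T_{S\setminus\{j\}})(T_{S''}-T_{S'})\,\big|\,z\big]\prec1/N,$$
since each factor is $O_\prec(N^{-1/2})$ by (12). The Efron–Stein inequality for the $k$ counts now gives $\mathbb E_{S'}\varrho^2\prec km/N^2=1/N$. ∎

### C. Proof of Theorem 1 and Its Consequences

**The transformed loss.** Fix $g,z$, and abbreviate $q=q_g$, $h=h(z)$, $v=v(z)$ and $\bar\psi=\mathcal G_v\psi_h$. By (10), $0\le-\bar\psi'\le K/(1+Kh)$. Hence $u\mapsto u+qh\bar\psi(u)$ is an increasing bijection, and the supremum defining $L=L_{g,z}$ has a unique maximizer. Its optimality condition gives
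$$L'\big(u+qh\bar\psi(u)\big)=-\bar\psi(u). \tag{16}$$
Differentiating, $L''=-\bar\psi'/(1+qh\bar\psi')\in[0,K]$.

**The averaged optimality condition.** Put $\alpha_i(S)=-\ell'(\theta_S\cdot z_i)$ and $\bar\alpha_i=\mathbb E_S[\alpha_i(S)\mid i\in S]$. Averaging $\lambda\theta_S=N^{-1}\sum_{i\in S}\alpha_i(S)z_i$ over $S$ gives
$$\lambda\theta_{\rm ADS}=\sum_i\frac{\bar\alpha_iz_i}{k\,n_{g(i)}}. \tag{17}$$

Fix $i$, and use the abbreviations above for $g(i)$ and $z_i$. Form a second data set by replacing $z_i$ with an independent copy. Let $T_S$ be the score of the original $z_i$ under the DS fit to the second data set, and let $\bar T=\mathbb E_ST_S$.

If $i\notin S$, then $\theta_S\cdot z_i=T_S$. If $i\in S$, then (12) and (14) give
$$\theta_S\cdot z_i=T_S+h\alpha_i(S)+O_\prec(N^{-1/2}),\qquad \alpha_i(S)=\psi_h(T_S)+O_\prec(N^{-1/2}).$$

Whenever $i\notin S$, exchange $i$ for a uniformly chosen member of $S$ from its group. This turns a uniform set into one that is uniform among the sets containing $i$. By (12), it changes $T_S$ by $O_\prec(N^{-1/2})$. Consequently,
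$$\bar\alpha_i=\mathbb E_S\psi_h(T_S)+O_\prec(N^{-1/2}).$$

The point $z_i$ is independent of the second data set, so Lemma 4 applies with $\varphi=\psi_h$. We conclude that
$$\bar\alpha_i=\bar\psi(\bar T)+\eta,\qquad \theta_{\rm ADS}\cdot z_i=\bar T+qh\bar\alpha_i+\eta', \tag{18}$$
where $\eta\prec1$, $\mathbb E\eta^2\le\varepsilon_N$ and $\eta'\prec N^{-1/2}$.

Let $r_i=L'(\theta_{\rm ADS}\cdot z_i)+\bar\alpha_i$. Equations (16) and (18) imply
$$|r_i|\le(1+Kh)|\eta|+K|\eta'|.$$
By (17), the gradient of the objective in (3) at $\theta_{\rm ADS}$ is $\sum_i\omega_ir_iz_i$, with the UW weights $\omega$. Strong convexity and (9) give
$$\|\theta_{\rm ADS}-\tilde\theta\|^2\le\lambda^{-2}\|\hat\Sigma\|\sum_i\omega_ir_i^2 .$$
Fact 3 proves (4). Lemma 4, together with (4) and the independence of the new point, proves (5). ∎

**Proof of Remark 2.** Replace $h,v$ by nonnegative variables within $O_\prec(N^{-1/2})$ of them. By (10), this changes $\bar\psi(\bar T)$ by $O_\prec(N^{-1/2})$, so (18) and the rest of the proof remain valid. We have $\|Q\|\le1/\lambda$, and Lemma 2 for linear $\Psi$ gives $\|\Gamma\|\prec1/N$. For Gaussian groups, the Hanson–Wright inequality therefore places $h(z)$ and $v(z)$ within $O_\prec(N^{-1/2})$ of their group means.

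For a Lipschitz loss, take a mollification within uniform distance $\beta$, and use its matrices $Q,\Gamma$. The operators in (2) are monotone and commute with adding constants, so the transformed losses are also within $\beta$. Minimizers of $\lambda$-strongly convex objectives at uniform distance $\beta$ are within $2\sqrt{\beta/\lambda}$. Apply (4) to the mollified loss and let $\beta\to0$ sufficiently slowly. ∎

**Proof of Corollary 1.** For the squared loss, $\mathcal M_h\ell=\ell/(1+h)$ and $\mathcal G_v$ adds a constant. Thus $L=\ell/(1+(1-q)h)$ up to a constant. Since $\psi_h$ is affine, the error in Lemma 4 is zero, and $\eta\prec N^{-1/2}$ in (18). By (13), $\hat h_i-h(z_i)\prec N^{-1/2}$, so the replacement argument above proves the claim for (6). For Gaussian groups, substitute $h_g=d_g/(m-d_g)$ to obtain (7). ∎

**Proof of Corollary 2.** By Lemma 2, $\mu_g\cdot\theta$ and $\theta^T\Sigma_g\theta$ are within $O_\prec(N^{-1/2})$ of their means, for both $\theta_S$ and $\theta_{\rm ADS}$. The two linear means agree. The two quadratic means differ by $\operatorname{tr}(\Sigma_g\Gamma)$. Now use (4). ∎

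### D. Proof of Theorem 2

The optimality condition of (1) gives
$$\lambda\,\mathbb E\theta_\omega=\sum_j\omega_j\,\mathbb E[\alpha_jz_j],\qquad \alpha_j=-\ell'(\theta_\omega\cdot z_j).$$
Apply (14) to $\alpha_j$. Then insert an independent copy of $z_j$ into the leave-one-out fit, which changes the score of $z_j$ by $O_\prec(N^{-1/2})$. By Fact 1,
$$\lambda\,\mathbb E\theta_\omega=\frac1k\sum_g\mathbb E\big[\psi_{\tau_gz^TQ_\omega z/N}(\theta_\omega\cdot z)\,z\big]+O(\varepsilon_N), \tag{19}$$
where $z\sim P_g$ is independent of the data.

Given $z$, Lemma 3 replaces $\theta_\omega\cdot z$ in (19) by $\mathbb E\theta_\omega\cdot z+\sigma(z)\xi$, with the same order of error. Thus the gradient of (8) at $\mathbb E\theta_\omega$ has norm at most $\varepsilon_N$. Strong convexity proves the first claim.

The function $\Psi(\theta)=\mathbb E_{P_g}\varphi(\theta\cdot z)$ satisfies the hypothesis of Lemma 2, so $\Psi(\theta_\omega)$ concentrates around its mean. Lemma 3 and the first claim identify that mean. ∎

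### E. Proof of Theorem 3

Here $O(b)$ denotes a quantity whose $L^r$ norm is at most $C_rb$ for each fixed $r$, without logarithms. Write $z=(U,z_\perp)$ and $\theta=(\theta_1,\theta_\perp)$. Under the balanced mixture of the groups, $z_\perp$ is symmetric and independent of $U$, with second moment $I+\mu\mu^T$. The population Hessian $H_*$ at $\theta^*$ is therefore block diagonal, with lower block
$$H_\perp=(\kappa_1+\lambda)I+\kappa_1\mu\mu^T .$$
We first treat UW. For fixed $S$, DS is the case $q=1$.

**Step 1: linearization.** Put $\Delta=\theta_\omega-\theta^*$ and $\Delta_0=-H_*^{-1}\nabla R_\omega(\theta^*)$. The gradient $\nabla R_\omega(\theta^*)$ is a sum of independent centered vectors of size $O(\omega_i\sqrt p)$. Hence $\Delta_0=O(\sqrt\delta)$ and, by strong convexity, $\Delta=O(\sqrt\delta)$.

Deleting example $i$ moves the minimizer by at most $\omega_i|\alpha_i|\|z_i\|/\lambda$, and the proof of Lemma 1 gives $\alpha_i=O(1)$. The reduced minimizer is independent of $z_i$. It follows that $z_i\cdot\Delta=O(\sqrt\delta)$. Bernstein's inequality on a net gives $\nabla^2R_\omega(\theta^*)-H_*=O(\sqrt\delta)$.

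Expand $\nabla R_\omega(\theta_\omega)=0$ around $\theta^*$ and use (9). For each deterministic unit vector $a$, this yields
$$\Delta=\Delta_0+O(\delta),\qquad a\cdot\Delta=O(\delta+N^{-1/2}). \tag{20}$$
The same estimates give $(H_\omega-H_*)a=O(\sqrt\delta)$. Since $Q_\omega-H_*^{-1}=\mathbb E[H_\omega^{-1}(H_*-H_\omega)]H_*^{-1}$, we obtain
$$\|Q_\omega-H_*^{-1}\|=O(\sqrt\delta). \tag{21}$$

**Step 2: variance.** In every group, the covariance of $\ell'(tU)H_\perp^{-1}z_\perp$ has trace $p\kappa_2/(\kappa_1+\lambda)^2+O(1)$. Also, $\sum_i\omega_i^2=(1+q)/(2N)$. By (20),
$$\mathbb E\|\theta_\perp\|^2=\delta\,\frac{1+q}2\,\frac{\kappa_2}{(\kappa_1+\lambda)^2}+O(\delta^{3/2}+1/N). \tag{22}$$
The average over $S$ of the DS vector $\Delta_0$ is exactly the UW vector $\Delta_0$. So (20) and (22) hold for ADS with the same $q$ as for UW.

**Step 3: mean.** In (19), the parameter $h=\tau_gz^TQ_\omega z/N$ is $O(\delta)$. With all derivatives evaluated at $tU$,
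$$\psi_h(\theta_\omega\cdot z)=-\ell'-\ell''\,(z\cdot\Delta)-\tfrac12\ell'''\,(z\cdot\Delta)^2+h\,\ell'\ell''+O(\delta^{3/2}).$$
Multiply by $z_\perp$, take expectations, and average over the groups. The four terms contribute as follows.

- The first contributes zero.
- The second contributes $-\kappa_1(I+\mu\mu^T)\,\mathbb E\theta_\perp$.
- In the third, symmetry of $z_\perp$ leaves only $-\mathbb E[U\ell'''](I+\mu\mu^T)\,\mathbb E[\Delta_1\Delta_\perp]$. This is $O(\delta^{3/2}+N^{-1/2})$ by (20).
- In the fourth, use (21) and $z^TH_*^{-1}z=\|W\|^2/(\kappa_1+\lambda)+O(1)$. The terms $y\,\mathbb E[\|W\|^2W]$ cancel between the classes, and the group average of $\tau_ge$ is $(1-q)/2$. The contribution is $-\delta(1-q)\kappa_3\mu/(2(\kappa_1+\lambda))+O(\delta^{3/2}+1/N)$.

Solving (19) gives
$$\mathbb E\theta_\perp=-\frac{\delta(1-q)\,\kappa_3}{2(\kappa_1+\lambda)(\kappa_1+\lambda+\kappa_1\rho^2)}\,\mu+O(\delta^{3/2}+\varepsilon_N). \tag{23}$$
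The leading term vanishes for DS. It also vanishes for ADS, which has the same mean as DS.

**Step 4: group errors.** If $\|\Delta\|\le t/2$, the error of $\theta$ on group $(y,e)$ is $\mathbb E_WF(-\theta_\perp\cdot z_\perp/\theta_1)$. By Taylor's theorem, it equals
$$F(0)-\frac{f(0)}t\,\theta_\perp\cdot(e\mu+y\,\mathbb EW)+\frac{f'(0)}{2t^2}\|\theta_\perp\|^2 \tag{24}$$
up to a remainder bounded by
$$C'\big(\|\Delta\|^3+\|\Delta\|\,|\theta_\perp\cdot\mu|+\|\Delta\|\,|\theta_\perp\cdot\mathbb EW|\big).$$
This bound also holds when $\|\Delta\|>t/2$, because the error and every term of (24) are then at most $C'\|\Delta\|^3$. By (20), the remainder is $O(\delta^{3/2}+N^{-1/2})$.

For each of the three methods, Lemma 2 places (24) within $O_\prec(N^{-1/2})$ of its mean. Substitute (22) and (23), use $\mu\cdot\mathbb EW=0$, and maximize over the four groups. This gives the three formulas of Theorem 3. ∎
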